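# A $G^{2a}$ LAW FOR CLIENT-LEVEL DP-FL: SHARP GENERALIZATION RATES AT SMALL HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of client-level differentially private federated learning (DP-FL) gives a horizon-independent bound on the unseen-client gap that is linear in the client heterogeneity $G$ plus the within-client gradient spread $\varsigma$. We determine the true worst case for the last iterate. Our setting has bounded, smooth, possibly non-convex losses, constant noise, learning rates $\eta_0t^{-a}$ with $1/2<a<1$, and sufficiently small $G$ and $\varsigma$. With $M$ clients of $n$ samples each and at least two local steps, the largest unseen-client and within-client gaps over all horizons are

$$\Theta\big((G^{2a}+G\varsigma)/M\big)\qquad\text{and}\qquad\Theta\big(\varsigma^{2a}/(Mn)\big).$$

The constants depend on the training hyperparameters and the loss bounds, but not on $M$, $n$ or the dimension. Thus the learning-rate schedule sets the exponent of heterogeneity. Our upper and lower bounds also match at every individual horizon $T$, and the worst-case gaps eventually fall as $T^{-1/2}$. The lower bounds are one-dimensional. They further show that no horizon-independent bound can be linear in $G+\varsigma$ when $0<a<1/2$.

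## 1 INTRODUCTION

Client-level DP-FL clips the update of each sampled client and adds Gaussian noise to the average (McMahan et al., 2018). The trained model can overfit the samples that clients hold, and it can overfit the choice of clients. These effects are measured by the within-client and unseen-client gaps (Yuan et al., 2022).

Anonymous (2027) bounds both gaps through distributional stability. Two of that paper's findings are that heterogeneity enters the unseen-client bound, and that the bound is horizon-independent for the non-summable learning rates $\eta_0t^{-a}$, $1/2<a\le1$. For fixed hyperparameters the bound has order $(G+\varsigma)/\sqrt M$. No lower bound is given, so it is open whether the gap really depends on heterogeneity in this way.

In this work, we show that it does not, and we identify the correct dependence. Heterogeneity acts twice: it limits how hard a client pushes the model, and how much that client gains from the push. Both effects weaken as noise accumulates. If each round adds noise of standard deviation $s$, the model is spread over a distance $s\sqrt t$ after $t$ rounds. A loss bounded by $B$ cannot keep a slope much above $B/(s\sqrt t)$ over that distance. The effective heterogeneity is therefore $\min\{G,B/(s\sqrt t)\}$. Our contributions, for bounded smooth losses and constant noise, are:

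- For $1/2<a\le1$, we prove dimension-free upper bounds on both gaps in terms of this effective quantity. They allow clipping, partial participation and local SGD (Theorem 1).
- For small $G$ and $\varsigma$, we match these bounds at every horizon, up to constants depending on the hyperparameters (Theorem 2 and Corollary 1). A cross term $G\varsigma$ is necessary when there are at least two local steps.
- We identify three limits on further improvement (Corollary 2). For $0<a<1/2$, the worst-case gap vanishes more slowly than $G$. Under a fixed privacy budget and a constant learning rate, linear dependence on $G$ is optimal. Finally, distributional stability itself can be linear in $G$, so it cannot yield our rate.

## 2 RELATED WORK

**Heterogeneity and Federated Generalization.** Sun et al. (2024) study noiseless federated algorithms. Their bounds contain a term linear in a total-variation measure of heterogeneity, and they grow with the horizon. Wang et al. (2025) treat the two gaps through conditional mutual information, and Filatrella et al. (2026) give Wasserstein bounds for deeper sampling hierarchies. The closest work is Anonymous (2027), whose algorithm and gap definitions we use. To our knowledge, no earlier result has a heterogeneity exponent that varies with the schedule.

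**Generalization of Noisy Gradient Methods.** Mou et al. (2018) and Li et al. (2020) obtain bounds inversely proportional to the sample size. Banerjee et al. (2022) replace gradient norms by gradient discrepancies, and Wang et al. (2023) use gradient variances. In the centralized special case of our setting, the bound of Banerjee et al. has order $G/M$ and does not decrease with the horizon. We obtain $G^{2a}/M$ and eventual decay. Other time-uniform analyses use confinement through dissipativity, regularization or a bounded domain (Futami & Fujisawa, 2023; Harel et al., 2025), which is absent here.

**Techniques.** We use the telescoping argument of weak-error analysis (Talay & Tubaro, 1990), a discrete form of the Duhamel expansion for diffusions with drift (e.g., Menozzi et al., 2021), and Gaussian integration by parts (Nualart, 2006). Our cross-term instance adapts the piecewise-quadratic loss that Glasgow et al. (2022) use to bias local SGD.

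## 3 PROBLEM FORMULATION

**FL Setup.** Distributions $P_1,\dots,P_M$ are drawn independently from $\Pi$. Client $i$ holds $n$ independent samples $z_{i,j}\sim P_i$. For a loss $\phi(x;z)$ with $x\in\mathbb R^d$, set $\Phi_P=\mathbb E_{z\sim P}\phi(\cdot;z)$, $\Phi_\Pi=\mathbb E_{P\sim\Pi}\Phi_P$ and $\hat\Phi_i=\frac1n\sum_j\phi(\cdot;z_{i,j})$.

**Client-Level DP-FL.** Training starts at $X_0=0$. In round $t=1,\dots,T$, the server draws a uniform set $\mathcal M_t$ of $m$ clients. Each runs $\tau$ SGD steps from $X_{t-1}$ with learning rate $\eta_t=\eta_0t^{-a}$ and independent uniform mini-batches of size $b$. Its displacement $\Delta_i$ is projected onto the ball of radius $C$, giving $\bar\Delta_i$. Then

$$X_t=X_{t-1}+\frac1m\sum_{i\in\mathcal M_t}\bar\Delta_i+\xi_t,\qquad \xi_t\sim\mathcal N(0,s^2I_d),\qquad s=\frac{\sigma C}{m}.$$

**Generalization Error.** By symmetry, the unseen-client and within-client gaps are

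$$\mathrm{Gen_c}=\mathbb E[(\Phi_\Pi-\Phi_{P_1})(X_T)],\qquad \mathrm{Gen_s}=\mathbb E[\Phi_{P_1}(X_T)-\phi(X_T;z_{1,1})].$$

**Constants.** The letter $c$ denotes positive absolute constants. The letters $K$ and $\gamma_0$ denote positive constants that depend only on $\mathfrak p=(a,\eta_0,\tau,b,\beta,B,C,s)$, with $\beta$ and $B$ defined below. They do not depend on $d,T,M,n,G$ or $\varsigma$. Their values may change between occurrences.

## 4 SHARP GENERALIZATION ANALYSIS

**Assumption 1.** Each $\phi(\cdot;z)$ is $\beta$-smooth and takes values in $[0,B]$.

**Assumption 2.** Almost surely over $P\sim\Pi$ and $z\sim P$, we have $\sup_x\|\nabla\phi(x;z)-\nabla\Phi_P(x)\|\le\varsigma$.

**Assumption 3.** Almost surely over $P\sim\Pi$, we have $\sup_x\|\nabla\Phi_P(x)-\nabla\Phi_\Pi(x)\|\le G$.

For $M,n\ge2$, these follow from the assumptions of Anonymous (2027), up to absolute factors (Appendix A).

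**Definition 1 (Effective heterogeneity).** For $\gamma\ge0$, let

$$[\gamma]_t=\min\Big\{\gamma,\frac{B}{s\sqrt t}\Big\},\qquad T_\gamma=\Big(\frac{B}{s\gamma}\Big)^2,\qquad \mathcal R_T(\gamma)=[\gamma]_T\sum_{t=1}^T\tau\eta_t[\gamma]_t .$$

**Theorem 1 (Upper bounds).** *Under Assumptions 1–3, with $1/2<a\le1$, every dimension and horizon satisfy*

$$|\mathrm{Gen_c}|\le\frac{c\,\mathcal R_T(G)+K(G+\varsigma)[G]_T}{M},\qquad |\mathrm{Gen_s}|\le\frac{c\,\mathcal R_T(\varsigma)+K\varsigma[\varsigma]_T}{Mn}.$$

The proof is in Appendix C.

**Theorem 2 (Lower bounds).** *Let $1/2<a\le1$ and $0\le G,\varsigma\le\gamma_0$. For all $T\ge1$, $M\ge m$ and $n\ge b$, each of the following holds on some one-dimensional instance satisfying Assumptions 1–3:*

1. *$\mathrm{Gen_c}\ge c(2a-1)\,\mathcal R_T(G)/M$.*
2. *$\mathrm{Gen_s}\ge c(2a-1)\,\mathcal R_T(\varsigma)/(Mn)$.*
3. *$\mathrm{Gen_c}\ge \varsigma[G]_T/(KM)$, provided that $\tau\ge2$.*

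The instances are given in Section 5 and analyzed in Appendix D. Let $W_{\rm c}(T)$ and $W_{\rm s}(T)$ be the suprema of the two gaps over all dimensions and all instances satisfying Assumptions 1–3.

**Corollary 1 (Worst-case gaps).** *Let $1/2<a\le1$, $\tau\ge2$ and $G,\varsigma\le\gamma_0$. Up to factors depending only on $\mathfrak p$,*

$$W_{\rm c}(T)\asymp\frac{\mathcal R_T(G)+\varsigma[G]_T}{M},\qquad W_{\rm s}(T)\asymp\frac{\mathcal R_T(\varsigma)}{Mn}.\tag{1}$$

*For $a<1$, it follows that*

$$\sup_TW_{\rm c}(T)\asymp\frac{G^{2a}+G\varsigma}{M},\qquad \sup_TW_{\rm s}(T)\asymp\frac{\varsigma^{2a}}{Mn}.\tag{2}$$

*For $a=1$, each power $\gamma^{2a}$ in (2) becomes $\gamma^2\log(eT_\gamma)$. If $a<1$ and $\varsigma\le G$, then, up to factors depending only on $a$,*

$$\sup_TW_{\rm c}(T)\asymp\frac{\eta_0\tau}{M}\,G^{2a}\Big(\frac{Bm}{\sigma C}\Big)^{2-2a}.\tag{3}$$

**Remark 1 (Rise and fall).** For $T\le T_G$, the main term is $G^2\sum_t\tau\eta_t/M$. This is the rate of Hardt et al. (2016) for convex SGD, with $G$ in place of the Lipschitz constant, although our losses may be non-convex. After $T_G$, the term falls as $T^{-1/2}$. The fall comes from noise erasing the influence of the data, and it is not an optimization guarantee.

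**Remark 2 (Comparison with the TV- and KL-based bounds).** At fixed $\sigma$, those bounds scale as $m/M$ and $\sqrt{m/M}$, and both scale as $1/\sigma$. Equation (3) has $m^{2-2a}/M$ and $\sigma^{2a-2}$ instead, and it does not involve $\beta$. However, $K$ contains the factor $e^{\eta_0\beta\tau}$ and grows as $s\to0$ or $a\to1/2$, while $\gamma_0$ shrinks. Theorem 1 therefore improves the rates without being numerically smaller at every parameter value.

**Corollary 2 (Limits on improvement).** *Fix all parameters other than $G$ and $T$ (and $\sigma$ in part 2). For all sufficiently small $G>0$, each of the following holds for some horizon and some instance satisfying Assumptions 1–3 with $\varsigma=0$.*

1. *If $0<a<1/2$, then $\mathrm{Gen_c}\ge c\,\eta_0\tau G^{2a}(B/s)^{2-2a}/M$. Hence no horizon-independent bound is $O(G+\varsigma)$.*
2. *If $a=0$ and $\sigma=\kappa\frac mM\sqrt{T\log(1/\delta)}/\epsilon$, then*
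$$\mathrm{Gen_c}\ge c\,\frac{B\epsilon}{\kappa\sqrt{\log(1/\delta)}}\cdot\frac{\eta_0\tau G}{C}.$$
3. *If $1/2<a\le1$, then replacing one client can change $\mathbb E\phi(X_T;z)$ by at least $G/(KM)$ for some $z$.*

Both corollaries are proved in Appendix E. When $m=M\ge2$ and $\eta_0\beta\tau\le1$, part 2 matches the unseen-client term in Corollary 2 of Anonymous (2027) up to an absolute factor. Part 3 shows that the stability parameter $\Gamma_{\rm c}$ of that paper cannot yield (2).

## 5 WORST-CASE INSTANCES

Dividing the model by $s$ and the loss by $B$ reduces every statement to $s=B=1$. This maps $(\eta_0,\beta,C,\gamma)$ to $(\eta_0B/s^2,\ \beta s^2/B,\ C/s,\ \gamma s/B)$. We use these units in the constructions and in Appendices B–D.

Let $h(0)=0$, where $h'$ equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is linear in between. For $0<\gamma\le1$, define

$$f_\gamma(x)=\tfrac1{12}\big(h(\gamma x)+h([\gamma]_T\,x)\big).$$

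Then $|f_\gamma|\le1/4$, $0\le f_\gamma'\le\gamma/6$, and $f_\gamma'$ is $\gamma^2/6$-Lipschitz. On $[-1/\gamma,1/\gamma]$, the derivative is a constant $\nu\ge\gamma/12$. The first ramp pushes the model early in training. The second is wide enough to detect that push at time $T$.

**Instance I (client signs).** Let $\phi(x;y)=\frac12-yf_\gamma(x)$ for $y=\pm1$. Each client draws one uniform sign, shared by all its samples. The assumptions hold with $(G,\varsigma)=(\gamma,0)$.

**Instance II (sample signs).** Use the same loss, with an independent uniform sign for every sample. The assumptions hold with $(G,\varsigma)=(0,\gamma)$.

**Instance III (unequal local noise).** Let $\beta_0=\frac14\min\{\beta,1/(\eta_0\tau)\}$ and $w=\varsigma/\beta_0$. Define

$$\phi(x;y,\zeta)=\tfrac12-yf_G(x)-\psi(x)-\zeta\varsigma w\,h(x/w),$$

where $\psi(0)=0$ and $\psi'(x)=\beta_0(w-|x-w|)_+$. Each client draws a uniform sign $y$. If $y=1$, its samples have independent uniform signs $\zeta$. If $y=-1$, they have $\zeta=0$. The kink of $\psi'$ at zero turns the local noise of positive clients into a displacement, which $f_G$ rewards.

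**Proposition 1.** *In the original units, let $a\ge0$ and suppose that*

$$0<\gamma\le\min\Big\{\frac Bs,\sqrt{\beta B},\frac{C}{\eta_0\tau}\Big\},\qquad \frac{\tau\gamma}{s}\sum_{t=1}^T\frac{\eta_t}{\sqrt t}\le\frac1{500}.\tag{4}$$

*Then Instances I and II satisfy Assumption 1. Both $M\,\mathrm{Gen_c}$ on Instance I and $Mn\,\mathrm{Gen_s}$ on Instance II are at least*

$$\frac{\tau\gamma[\gamma]_T}{6000}\sum_{t\le\min\{T,T_\gamma\}}\eta_t.$$

## 6 CONCLUSION

We determined the worst-case generalization gaps of client-level DP-FL for $1/2<a\le1$, at least two local steps, and small $G$ and $\varsigma$, up to constants depending on the hyperparameters. For $a<1$, heterogeneity enters with exponent $2a$, and local noise affects unseen clients only through its product with heterogeneity. The sharp dependence on the noise level outside this regime remains open, as does the sharp cross term for one local step.

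## A DISCUSSION OF THE ASSUMPTIONS

Anonymous (2027) assumes that $\|\nabla\hat\Phi_i-\frac1M\sum_k\nabla\hat\Phi_k\|\le\hat G$, and that gradients within each local dataset have variance at most $\hat\varsigma^2$. We read these conditions as holding almost surely over the data, since they are used to bound expected gaps.

Let $M\ge2$. Fix $x$, and take two points in the support of the marginal law of $\nabla\phi(x;z)$. With positive probability, all gradients of client 1 lie in any given neighborhood of the first point, and all gradients of client 2 lie in any given neighborhood of the second. So the support has diameter at most $2\hat G$. Its closed convex hull contains $\nabla\Phi_\Pi(x)$ and, almost surely, $\nabla\Phi_P(x)$. Using a countable dense set of $x$ and continuity, Assumptions 2 and 3 hold with $G,\varsigma\le2\hat G$.

If $n\ge2$, split one client's samples as evenly as possible between two points of its own gradient support. The variance is at least $2/9$ of their squared distance. The same argument gives $\varsigma\le3\hat\varsigma$.

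Conversely, Instance I satisfies the earlier assumptions with $\hat G=\gamma$ and $\hat\varsigma=0$. Thus the rate (3) also holds under those assumptions, with $\hat G$ in place of $G$.

## B GAUSSIAN ESTIMATES

Set $N=T+1$. We allow $\gamma=\infty$ in $[\gamma]_k=\min\{\gamma,k^{-1/2}\}$, and we often use $[\gamma]_k\le\sqrt{j/k}\,[\gamma]_j$ for $k\le j$. A *$\gamma$-test function* is a measurable, $\gamma$-Lipschitz function $F$ with $|F|\le1$. For $\gamma=\infty$, there is no Lipschitz requirement.

Let $Q_kF(x)=\mathbb EF(x+\sqrt kZ)$, where $Z\sim\mathcal N(0,I_d)$. With $F$ evaluated at $x+\sqrt kZ$,

$$\nabla Q_kF=k^{-1/2}\mathbb E[FZ],\qquad \nabla^2Q_kF=k^{-1}\mathbb E[F(ZZ^\top-I)].$$

For Lipschitz $F$, these also equal $\mathbb E\nabla F$ and $k^{-1/2}\mathbb E[\nabla F\,Z^\top]$. Bessel's inequality gives, for every $\gamma$-test function,

$$\|\nabla Q_kF\|\le[\gamma]_k,\qquad \|\nabla^2Q_kF\|_{\rm HS}\le2[\gamma]_k/\sqrt k,\tag{5}$$

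where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

A *chain* is a process $X_t=X_{t-1}+U_t(X_{t-1})+\xi_t$ with $X_0=0$. The random maps $U_t$ and the standard Gaussians $\xi_t$ are all independent, and $\|U_t\|\le u_t:=u_1t^{-a}$. Given the data, DP-FL is a chain.

Fix a $\gamma$-test function $F$ and two chains $X,X'$ with maps $U_t,U_t'$. Let $v_t(y)$ be the expectation of $F(X_T')$ when the second chain is continued from $X_t'=y+\xi_t$. Switching from $U'$ to $U$ one round at a time gives

$$\mathbb EF(X_T)-\mathbb EF(X_T')=\sum_{t=1}^TD_t,\qquad D_t=\mathbb E\big[v_t(X_{t-1}+U_t)-v_t(X_{t-1}+U_t')\big].\tag{6}$$

Both maps are evaluated at $X_{t-1}$. We couple them by using the same client set and mini-batch indices. Each $v_t$ is a Gaussian smoothing of a bounded function, so it has bounded derivatives of all orders. Write

$$\ell_t=\sup\|\nabla v_t\|,\qquad H_t=\sup\|\nabla^2v_t\|_{\rm HS},\qquad \rho_t=\sum_{j=t+1}^T\frac{u_j}{\sqrt{j-t}}.$$

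The sequence $\rho_t$ is nonincreasing.

**Lemma 1.** *If $\rho_t\le1/4$, then $\|\nabla v_t-\nabla Q_{N-t}F\|\le4\rho_t[\gamma]_{N-t}$, and*

$$\ell_t\le2[\gamma]_{N-t},\qquad H_t\le[\gamma]_{N-t}\Big(\frac2{\sqrt{N-t}}+8\sum_{j=t+1}^T\frac{u_j}{j-t}\Big).$$

*Proof.* Let $e_j(x)=\mathbb Ev_j(x+U_j'(x))-v_j(x)$, so that $|e_j|\le u_j\ell_j$. Since $v_T=Q_1F$ and $v_t=Q_1(v_{t+1}+e_{t+1})$,

$$v_t=Q_{N-t}F+\sum_{j=t+1}^TQ_{j-t}e_j.\tag{7}$$

We use backward induction, assuming $\ell_j\le2[\gamma]_{N-j}$ for $j>t$. For these $j$,

$$\frac{[\gamma]_{N-j}}{\sqrt{j-t}}\le[\gamma]_{N-t}\Big(\frac1{\sqrt{j-t}}+\frac1{\sqrt{N-j}}\Big).$$

The rearrangement inequality gives $\sum_ju_j/\sqrt{N-j}\le\rho_t$. By (5), the sum in (7) therefore has gradient at most $4\rho_t[\gamma]_{N-t}$. This proves the first two claims. The Hessian of that sum has norm at most

$$4[\gamma]_{N-t}\sum_ju_j\Big(\frac1{j-t}+\frac1{\sqrt{(j-t)(N-j)}}\Big).$$

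By AM–GM and rearrangement, the second part of the sum is at most the first. □

**Lemma 2.** *Let $0\le a\le1$. Suppose that $q$ is bounded and $|Q_kq|\le A/\sqrt k+H$ for all real $k>0$. Then every chain satisfies, for $t\ge2$,*

$$|\mathbb Eq(X_{t-1})|\le\big(2+8u_t\sqrt t\log(et)\big)\big(A/\sqrt t+H\big).$$

*Proof.* Writing $Q_k=Q_{k/2}Q_{k/2}$ and using (5) gives $\|\nabla Q_kq\|\le2(A/k+H/\sqrt k)$. Now take $k=\lfloor t/2\rfloor\ge t/3$. Telescoping $j\mapsto\mathbb EQ_{t-1-j}q(X_j)$ yields

$$\mathbb Eq(X_{t-1})=\mathbb EQ_kq(X_{t-1-k})+\sum_{j=t-k}^{t-1}\mathbb E\big[Q_{t-j}q(X_{j-1}+U_j)-Q_{t-j}q(X_{j-1})\big].$$

The first term is at most $2A/\sqrt t+H$ in absolute value. In the sum, $u_j\le2u_t$, so its absolute value is at most $4u_t(A\log(et)+2H\sqrt t)$. □

**Lemma 3.** *Let $g$ be continuously differentiable and Lipschitz, with $|g|\le1$. Then $q=\langle\nabla g,\nabla v_t\rangle$ satisfies $|Q_kq|\le\ell_t/\sqrt k+H_t$.*

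*Proof.* Put $V(z)=\nabla v_t(x+\sqrt kz)$. Gaussian integration by parts gives

$$Q_kq(x)=k^{-1/2}\,\mathbb E\big[g(x+\sqrt kZ)\,(\langle Z,V\rangle-\operatorname{div}V)\big].$$

It also gives the standard identity

$$\mathbb E(\langle Z,V\rangle-\operatorname{div}V)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big).$$

The right side is at most $\ell_t^2+kH_t^2$. Apply Cauchy–Schwarz. □

**Lemma 4.** *For $a\ge1/2$ and $\alpha,\gamma\in[0,\infty]$,*

$$\sum_{t=1}^T\eta_t[\gamma]_{N-t}\big([\alpha]_t+[\alpha]_{N-t}\big)\le6[\gamma]_T\sum_{t=1}^T\eta_t[\alpha]_t.$$

*Proof.* For $t\le N/2$, the summand is at most $2\sqrt2[\gamma]_T\eta_t[\alpha]_t$. For $t>N/2$, put $k=N-t<t$. Since $\eta_t\sqrt t$ is nonincreasing, $\eta_t[\gamma]_k\le\eta_k[\gamma]_t\le\sqrt2\eta_k[\gamma]_T$. The summand is then at most $2\sqrt2[\gamma]_T\eta_k[\alpha]_k$. □

For $a>1/2$, taking $\alpha=\infty$ gives

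$$\sum_{t=1}^T\big(\eta_t^2+\eta_t/\sqrt t\big)[\gamma]_{N-t}\le K[\gamma]_T.\tag{8}$$

## C PROOF OF THEOREM 1

A gradient step of size $1/\beta$ lowers the loss by at least $\|\nabla\phi\|^2/(2\beta)$. Hence $\|\nabla\phi\|\le L:=\sqrt{2\beta}$, and we may assume $\varsigma\le2L$. Take $u_t=\tau\eta_tL$. Since $a>1/2$, there is $t_*\ge2$, depending only on $\mathfrak p$, such that all $t\ge t_*$ satisfy

$$u_t\le C,\qquad (1+\beta)u_t\sqrt t\log(et)\le1,\qquad \sum_{k\ge1}\frac{u_{t+k}}{\sqrt k}\le\frac14.$$

Splitting at $k=t$ shows that $\sum_{k\ge1}u_{t+k}/k\le3u_t\log(et)$. Lemma 1 then gives, for $t_*\le t\le T$,

$$\ell_t\le2[\gamma]_{N-t},\qquad H_t\le24[\gamma]_{N-t}\big(t^{-1/2}+(N-t)^{-1/2}\big).\tag{9}$$

For earlier rounds, put $t_1=\min\{t_*,T\}$. Lemma 1 applies at $t_1$ and gives $\ell_{t_1}\le2\sqrt{t_*}[\gamma]_T$. For $t<t_1$, we can write $v_t=Q_1\tilde v$ with $|\tilde v-Q_{t_1-t-1}v_{t_1}|\le t_*u_1\ell_{t_1}$, because the intervening updates have total length at most $t_*u_1$. By (5), $\ell_t\le K[\gamma]_T$ for all $t\le t_1$.

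**Changing one client.** Consider two runs that differ only in the local losses of client 1. In a given round, let $g_r$ be the difference between its losses at step $r=0,\dots,\tau-1$. Suppose that, over the mini-batch draw, $\mathbb Eg_r=g$ and $\mathbb E\operatorname{Lip}(g_r)\le\lambda$. Let $x_{t,r}$ and $x'_{t,r}$ be its local iterates, both started at $X_{t-1}$. Smoothness gives

$$\max_r\|x_{t,r}-x_{t,r}'\|\le\eta_te^{\eta_0\beta\tau}\sum_r\operatorname{Lip}(g_r).\tag{10}$$

Applying smoothness once more,

$$\Big\|\Delta_1-\Delta_1'+\eta_t\sum_r\nabla g_r(x_{t,r}')\Big\|\le K\eta_t^2\sum_r\operatorname{Lip}(g_r).$$

Client 1 is sampled with probability $m/M$ and has weight $1/m$. Clipping is nonexpansive, so $\mathbb E\|U_t-U_t'\|\le K\eta_t\lambda/M$. The rounds $t<t_*$ thus contribute at most $K\lambda[\gamma]_T/M$ in absolute value to (6).

For $t\ge t_*$, clipping is inactive. Linearizing $v_t$ at $X_{t-1}$ changes $D_t$ by at most $H_tu_t\mathbb E\|U_t-U_t'\|$. The mini-batch at step $r$ is independent of $(X_{t-1},x_{t,r}')$, so $g_r$ may be replaced by $g$ in expectation. Summing the errors with (8) and (9),

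$$\Big|\mathbb EF(X_T)-\mathbb EF(X_T')+\frac1M\sum_{t=t_*}^T\eta_t\sum_rI_{t,r}(g)\Big|\le\frac{K\lambda[\gamma]_T}{M},\tag{11}$$

where $I_{t,r}(g)=\mathbb E\langle\nabla v_t(X_{t-1}),\nabla g(x_{t,r}')\rangle$.

Now let $g$ be a $2\beta$-smooth $\alpha$-test function. Directly, $|I_{t,r}(g)|\le\alpha\ell_t$. Alternatively, replace $x_{t,r}'$ by $X_{t-1}$ at a cost of at most $2\beta u_t\ell_t\le2\ell_t/\sqrt t$. Lemmas 2 and 3 then give $|I_{t,r}(g)|\le c(\ell_t/\sqrt t+H_t)$. Taking the smaller bound and using (9),

$$|I_{t,r}(g)|\le c[\gamma]_{N-t}\big([\alpha]_t+[\alpha]_{N-t}\big).$$

Lemma 4 yields

$$\sum_{t=t_*}^T\eta_t\sum_r|I_{t,r}(g)|\le c[\gamma]_T\sum_{t=1}^T\tau\eta_t[\alpha]_t.\tag{12}$$

**Within-client gap.** In the second run, replace $z=z_{1,1}$ by an independent $z'\sim P_1$. Condition on all distributions and samples. Then $g=(\phi(\cdot;z)-\phi(\cdot;z'))/n$ and $\lambda=2\varsigma/n$. Apply (12) to $ng$ with $\alpha=2\varsigma$. By (11), every $\gamma$-test function satisfies

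$$|\mathbb EF(X_T)-\mathbb EF(X_T')|\le\frac{[\gamma]_T}{Mn}\Big(c\sum_{t=1}^T\tau\eta_t[\varsigma]_t+K\varsigma\Big).\tag{13}$$

Choose $F=\Phi_{P_1}-\phi(\cdot;z)$, which is a $\varsigma$-test function, and average over the data. Then $\mathbb EF(X_T)=\mathrm{Gen_s}$. Also $\mathbb EF(X_T')=0$, because $z$ and $X_T'$ are independent given $P_1$. This proves the second bound of the theorem.

Taking $\gamma=\infty$ in (13) also gives, at every horizon and for every replacement of a sample within a client,

$$\sup_{|F|\le1}|\mathbb EF(X_T)-\mathbb EF(X_T')|\le K/\sqrt T.\tag{14}$$

**Unseen-client gap.** In the second run, let client 1 take exact gradient steps on $\Phi_\Pi$. Choose $F=\Phi_\Pi-\Phi_{P_1}$, which is a $G$-test function. This run is independent of $P_1$. After averaging over the data, $\mathbb EF(X_T')=0$ and $\mathbb EF(X_T)=\mathrm{Gen_c}$.

Given the distributions and data, (11) applies with $\lambda=G+\varsigma$ and

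$$g=-F+(\hat\Phi_1-\Phi_{P_1}).$$

By (12), the part $-F$ contributes at most $c\mathcal R_T(G)/M$.

For the other part, condition only on $P_1$ and the other clients' data. This fixes $v_t$ and the map $x\mapsto x_{t,r}'(x)$. Define

$$q_z(x)=\big\langle\nabla v_t(x),\,(\nabla\phi(\cdot;z)-\nabla\Phi_{P_1})(x_{t,r}'(x))\big\rangle.$$

Then $|q_z|\le\varsigma\ell_t$ and $\mathbb E_{z\sim P_1}q_z(x)=0$. The average of $I_{t,r}(\hat\Phi_1-\Phi_{P_1})$ over client 1's samples is $\frac1n\sum_j\mathbb Eq_{z_{1,j}}(X_{t-1})$.

The $j$th expectation would vanish if $X_{t-1}$ were trained with an independent copy in place of $z_{1,j}$. By (14) at horizon $t-1$, its absolute value is at most $K\varsigma\ell_t/\sqrt t$. By (8) and (9), these terms contribute at most $K\varsigma[G]_T/M$ in total. □

## D PROOFS OF THE LOWER BOUNDS

Write $f=f_\gamma$ and take $F=f$ in (6). We have $f'\ge[\gamma]_T/12$ on the centered interval of radius $1/[\gamma]_T=\max\{1/\gamma,\sqrt T\}$. Since $\Pr(0\le Z\le1)>1/3$,

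$$(Q_kf)'(x)\ge[\gamma]_T/36\qquad\text{for }|x|\le1/\gamma,\ k\le T.\tag{15}$$

If $\rho_0\le1/500$ and $t\le N/2$, the gradient error in Lemma 1 is at most $4\sqrt2[\gamma]_T/500<[\gamma]_T/72$. Hence

$$v_t'(x)\ge[\gamma]_T/72\qquad\text{for }|x|\le1/\gamma,\ t\le N/2.\tag{16}$$

**Proof of Proposition 1.** Take $u_t=\tau\eta_t\gamma$. Condition (4) ensures that the loss is $\beta$-smooth, clipping is inactive, $\rho_0\le1/500$, and $\eta_0\gamma^2\le1$.

Distinguish the sign of client 1 in Instance I, and the sign of its first sample in Instance II. Put $J=M$ and $J=Mn$, respectively. Let $X$ and $X'$ be the runs with this sign set to $+1$ and $-1$. The gap under study equals $\frac12\mathbb E[f(X_T)-f(X_T')]$.

A local step is $x\mapsto x+\eta_t\bar yf'(x)$, where $\bar y$ is the mini-batch mean. It is nondecreasing in both $x$ and $\bar y$. Compositions and averages preserve this property. Hence $v_t$ is nondecreasing and $U_t\ge U_t'$, so every integrand in (6) is nonnegative.

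Let $t\le t_0:=\min\{\lfloor N/2\rfloor,\lfloor\gamma^{-2}\rfloor\}$. Then $\sum_{j\le t}u_j\le\sqrt t\rho_0\le1/(500\gamma)$. The event $|\sum_{j<t}\xi_j|\le1/(2\gamma)$ has probability at least $1/3$.

On this event, all local iterates in round $t$ stay in $[-1/\gamma,1/\gamma]$, where $f'=\nu$. Averaging over that round's sampling gives $\mathbb E(U_t-U_t')=2\tau\eta_t\nu/J$. By (16),

$$\frac12D_t\ge\frac12\cdot\frac13\cdot\frac{[\gamma]_T}{72}\cdot\frac{2\tau\eta_t\gamma}{12J}=\frac{\tau\eta_t\gamma[\gamma]_T}{2592J}.$$

The rounds $t\le t_0$ carry at least half of $\sum_{t\le\min\{T,T_\gamma\}}\eta_t$. Summing proves the claim. □

**Proof of Theorem 2, parts 1 and 2.** Claims with a zero right side hold for a constant loss. Otherwise take $\gamma=G$ or $\gamma=\varsigma$. Since $\sum_{t\ge1}\eta_t/\sqrt t<\infty$, condition (4) holds for all $T$ once $\gamma\le\gamma_0$. With $k=\lfloor\gamma^{-2}\rfloor$,

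$$\sum_{t>k}\frac{\eta_t}{\sqrt t}\le\frac{2\eta_0k^{1/2-a}}{2a-1},\qquad \gamma\sum_{t\le k}\eta_t\ge\frac{\eta_0k^{1/2-a}}{\sqrt2}.$$

Therefore

$$1\le\frac{\mathcal R_T(\gamma)}{\tau\gamma[\gamma]_T\sum_{t\le\min\{T,T_\gamma\}}\eta_t}\le\frac4{2a-1},\tag{17}$$

and Proposition 1 applies. □

**Proof of Theorem 2, part 3.** Let $\omega\in(0,1]$ be a constant depending on $\mathfrak p$, chosen below. If $G\ge\omega\varsigma$, part 1 suffices, because $\mathcal R_T(G)\ge\tau\eta_0G[G]_T$. So assume $0<G<\omega\varsigma$ and use Instance III.

The derivatives of its last two terms are bounded by $\varsigma$, are $\beta_0$-Lipschitz, and vanish outside $[-2w,2w]$. The two terms have combined absolute value at most $5\varsigma w/2$. Thus Assumptions 1–3 hold when $\gamma_0$ is small.

Take $u_t=3\tau\eta_t\varsigma$, which is at most $w$. For small $\gamma_0$, clipping is inactive, $\rho_0\le1/500$, and every local step is nondecreasing in $x$. In particular, $v_t$ is nondecreasing. Let $X$ and $X'$ be the runs in which client 1 has sign $+1$ and $-1$. After averaging over the data, $\mathrm{Gen_c}=\frac12\sum_tD_t$.

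*First round.* By (10), deleting $f$ from the loss changes either update of client 1 by at most $KG$. Without $f$, a negative client stays at zero. A positive client stays in $[-w,w]$ and follows

$$x_{r+1}=x_r+\eta_0\big(\beta_0(x_r)_++\varsigma\bar\zeta_r\big),\qquad x_0=0.$$

Over the data and mini-batch draws, each $\bar\zeta_r$ is distributed as the mean of $b$ independent signs. It has mean zero, and its second and fourth moments give $\mathbb E(\bar\zeta_r)_+\ge1/(4\sqrt b)$. Since $\tau\ge2$,

$$\mathbb Ex_\tau\ge\eta_0\beta_0\mathbb E(x_1)_+\ge\mu\varsigma,\qquad \mu:=\frac{\eta_0^2\beta_0}{4\sqrt b}.$$

The function $v_1$ does not depend on client 1's signs $\zeta$. Lemma 1 and (16) give $[G]_T/72\le v_1'(0)\le2[G]_T$ and $H_1\le3[G]_T$. Linearizing $v_1$ at zero costs at most $2H_1u_1^2/M$. Therefore

$$D_1\ge\frac{[G]_T}{M}\Big(\frac{\mu\varsigma}{72}-KG-K\varsigma^2\Big).$$

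*Later rounds.* If $|X_{t-1}|>3w$, the local iterates avoid $[-2w,2w]$. Only $f$ acts on them, so $U_t\ge U_t'$ and the integrand of $D_t$ is nonnegative.

The indicator $q$ of $[-3w,3w]$ satisfies $Q_kq\le3w/\sqrt k$. Lemma 2 gives $\Pr(|X_{t-1}|\le3w)\le K\varsigma/\sqrt t$ for $t\ge2$. By Lemma 1 and (8),

$$\sum_{t\ge2}D_t\ge-\sum_{t\ge2}\frac{2u_t\ell_t}{M}\cdot\frac{K\varsigma}{\sqrt t}\ge-\frac{K\varsigma^2[G]_T}{M}.$$

None of these constants depends on $\omega$. Choosing $\omega$ and $\gamma_0$ small gives $\mathrm{Gen_c}\ge\mu\varsigma[G]_T/(288M)$. □

## E PROOFS OF THE COROLLARIES

**Corollary 1.** For $\gamma\le B/s$, we have $\mathcal R_T(\gamma)\ge\eta_0\tau\gamma[\gamma]_T$. This absorbs the terms $KG[G]_T$ and $K\varsigma[\varsigma]_T$ in Theorem 1. Theorem 2 then gives (1), using the larger of parts 1 and 3 for $W_{\rm c}$.

By (17), for $a<1$ and up to factors depending only on $a$,

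$$\mathcal R_T(\gamma)\asymp\eta_0\tau\gamma^2\min\{T,T_\gamma\}^{1-a}\min\Big\{1,\sqrt{T_\gamma/T}\Big\}.$$

For $a=1$, the power of $\min\{T,T_\gamma\}$ becomes $\log(e\min\{T,T_\gamma\})$. The supremum is attained up to a constant at $T=\lfloor T_\gamma\rfloor$. Also $\sup_T\varsigma[G]_T=G\varsigma$. This proves (2).

If $a<1$ and $\varsigma\le G$, the remainder in Theorem 1 is at most $2KG^2/M$. For small $\gamma_0$, this is at most $\eta_0\tau G^2T_G^{1-a}/M$. All remaining constants depend only on $a$, which proves (3). □

**Corollary 2.** For part 1, take $\gamma=G$ and $T=\lfloor T_G\rfloor$. The left side of the second condition in (4) is $O(GT^{1/2-a})=O(G^{2a})$. So Proposition 1 applies for small $G$, and $\sum_{t\le T}\eta_t\ge\eta_0T^{1-a}$ gives the claim.

For part 2, write $s=s_0\sqrt T$ with $s_0=\kappa C\sqrt{\log(1/\delta)}/(M\epsilon)$, and take $T=\lfloor B/(s_0G)\rfloor$. Then $Gs\sqrt T\le B$, so $[G]_T=G$. The left side of the second condition in (4) is at most $2\eta_0\tau G/s_0$. For small $G$, Proposition 1 gives

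$$\mathrm{Gen_c}\ge\frac{\eta_0\tau G^2T}{6000M}\ge\frac{\eta_0\tau GB}{12000Ms_0}.$$

For part 3, return to $s=B=1$ and take $T=1$. Fix $\gamma_1$ satisfying (4), and let $G\le\gamma_1$. Use the data of Instance I with the loss $\frac12-yf_G-f_{\gamma_1}$. Assumptions 1–3 still hold.

All local iterates stay in $[-1,1]$, where both functions are linear, and clipping is inactive. Changing client 1 from $-1$ to $+1$ increases the aggregated update by a nonnegative amount with mean at least $\eta_0\tau G/(6M)$. By (15), the expected loss at $y=1$ changes by at least $\eta_0\tau G\gamma_1/(216M)$. □
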